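# A SHORT PROOF OF THE SUBDIFFERENTIAL STABILITY OF THE DISTANCE FUNCTION TO UNIFORMLY PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounkhel and Jofré proved that proximal subgradients of the distance function, and proximal normals, are stable at the points of a Painlevé–Kuratowski lower limit of sets that are uniformly prox-regular with a common radius. We prove their theorem directly from the definitions, by one passage to the limit and one triangle inequality. Both conclusions are obtained in every real Hilbert space, through a global subgradient inequality with the best constant. We then revisit the applications to prices and to generalized equilibria, the latter for compact sets converging in the Hausdorff distance.

*2020 Mathematics Subject Classification.* 49J52, 49J53.

*Key words and phrases.* Distance function, proximal normal, uniform prox-regularity, set convergence.

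## 1. Introduction

Uniformly prox-regular sets go back to Federer's sets of positive reach [9]. Their theory in Hilbert spaces was developed in [7, 11]. In [3, Theorem 4.1], Bounkhel and Jofré considered uniformly $r$-prox-regular sets $S_k$, a closed set $S\subset\liminf_k S_k$, and points $x_k\in S_k$ tending to $\bar x\in S$. They showed that

$$\limsup_k\partial^P d_{S_k}(x_k)\subset\partial^P d_S(\bar x),$$

and, in finite dimensions, that the same holds for the proximal normal cones. This is the central theorem of [3], on which both of its applications rest.

The proof in [3] calls on three results. The first is a characterization of prox-regularity by subgradients of the distance function, due to Bounkhel and Thibault [5]. The second describes lower limits in terms of distance functions. The third is the identity

$$\partial^P d_C(x)=N^P(C;x)\cap\mathbb B\qquad(C\text{ closed},\ x\in C)\tag{1.1}$$

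of [4, Theorem 4.1]. The shortest alternative we know from standard material is to pass to the limit in the inequality defining prox-regularity and then quote (1.1). That leaves the work in the inclusion $\supset$ of (1.1). Its usual proof localizes, selects an almost nearest point for each test point, and estimates the resulting errors.

We keep the passage to the limit, which is standard, and use none of the three results. If $\xi$ is the limit of the subgradients, that step already gives the value of $d_S$ at the single point $c=\bar x+r\xi$. The triangle inequality at $c$ then yields the subgradient inequality on the whole space in one line, with no localization and no almost nearest points. The underlying picture, a ball touching the set from outside, is classical [7, 9, 11]. The closest use of it known to us is by Adly, Nacry and Thibault [1], who express the distance to a prox-regular set through complements of balls. Our contribution is the short argument, and we claim no priority for its by-products.

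Section 2 fixes the definitions, and Section 3 contains the proof. Sections 4 and 5, which that proof does not need, treat the two applications of [3] and make their hypotheses precise.

## 2. Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $C\subset H$ be nonempty and closed. We write $d_C(x):=\inf_{y\in C}\|x-y\|$, and $\operatorname{Proj}_C(x)$ for the set of points attaining this infimum.

A vector $\zeta$ belongs to the *proximal subdifferential* $\partial^P f(x)$ of a function $f$, finite at $x$, if for some $\sigma>0$

$$\langle\zeta,z-x\rangle\le f(z)-f(x)+\sigma\|z-x\|^2\quad\text{for all }z\text{ near }x.$$

The *proximal normal cone* at $x\in C$ is $N^P(C;x):=\partial^P\psi_C(x)$, where $\psi_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Two inclusions are immediate:

$$\partial^P d_C(x)\subset\mathbb B\quad(x\in H),\qquad \partial^P d_C(x)\subset N^P(C;x)\quad(x\in C).\tag{2.1}$$

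For the first, take $z=x+t\zeta$, use that $d_C$ is $1$-Lipschitz, and let $t\downarrow0$. The second holds because $d_C$ vanishes on $C$.

**Definition 2.1.** For $0<r<\infty$, the set $C$ is *uniformly $r$-prox-regular* if

$$2r\langle\zeta,y-x\rangle\le\|y-x\|^2\quad\text{for all }x,y\in C\text{ and }\zeta\in N^P(C;x)\cap\mathbb B.\tag{2.2}$$

In [3] this is required of unit normals, which is equivalent because $N^P(C;x)$ is a cone. A uniformly $\infty$-prox-regular set satisfies (2.2) for every finite $r$, so nothing is lost by taking $r$ finite.

**Definition 2.2.** The set $\liminf_k S_k$ consists of the limits of convergent sequences $y_k\in S_k$. As in [3], a nonempty closed set $S$ is called a *PK-lower limit* of $(S_k)$ if $S\subset\liminf_k S_k$.

## 3. Subdifferential and co-normal stability

The following statement contains [3, Theorem 4.1]. Its hypotheses pass to subsequences, so it also covers limits taken along subsequences.

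**Theorem 3.1.** *Let $S_k\subset H$ be nonempty, closed and uniformly $r$-prox-regular, and let $S$ be a PK-lower limit of $(S_k)$. Let $x_k\in S_k$ converge to $\bar x\in S$, and let $\xi_k$ converge weakly to $\xi$.*

(i) *If $\xi_k\in\partial^P d_{S_k}(x_k)$ for all $k$, then $\xi\in\partial^P d_S(\bar x)$.*

(ii) *If $\xi_k\in N^P(S_k;x_k)$ for all $k$, then $\xi\in N^P(S;\bar x)$.*

*More precisely, if $\xi_k\in N^P(S_k;x_k)\cap\mathbb B$ for all $k$, then*

$$\langle\xi,z-\bar x\rangle\le d_S(z)+\frac1{2r}\|z-\bar x\|^2\quad\text{for all }z\in H.\tag{3.1}$$

*Proof.* By (2.1), the last assertion implies (i). It also implies (ii), after the bounded sequence $(\xi_k)$ is divided by a constant. So let $\xi_k\in N^P(S_k;x_k)\cap\mathbb B$; then $\|\xi\|\le1$. Put $c:=\bar x+r\xi$ and

$$q(z):=2r\langle\xi,z-\bar x\rangle-\|z-\bar x\|^2=\|c-\bar x\|^2-\|c-z\|^2.$$

Given $y\in S$, choose $y_k\in S_k$ with $y_k\to y$. By (2.2),

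$$2r\langle\xi_k,y_k-x_k\rangle\le\|y_k-x_k\|^2.$$

As $y_k-x_k$ converges in norm, the limit of this inequality is $q(y)\le0$. Hence $d_S(c)=\|c-\bar x\|\le r$. Now $a^2-b^2\le2a(a-b)$ and the triangle inequality give, for every $z\in H$,

$$q(z)=d_S(c)^2-\|c-z\|^2\le2d_S(c)\big(d_S(c)-\|c-z\|\big)\le2d_S(c)\,d_S(z)\le2r\,d_S(z).$$

This is (3.1). $\square$

**Remark 3.1.** The constant $1/(2r)$ in (3.1) cannot be lowered. Take $S_k=S=\{x:\|x\|\ge r\}$, $x_k=\bar x$ with $\|\bar x\|=r$, and $\xi_k=-\bar x/r$. Then equality holds at $z=-\bar x$.

Theorem 4.1 of [3] concerns points $x_k\in S_k$, but the definition of subdifferential stability in [3, Definition 4.2] allows $x_k\notin S_k$. That case reduces to Theorem 3.1 through a known fact (see [8, Chapter 1, Theorem 6.1]), whose proof we include. It uses the following observation, obtained by expanding $\|u-p\|^2\le\|u-y\|^2$ for $y\in C$:

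$$p\in\operatorname{Proj}_C(u)\ \Longrightarrow\ u-p\in N^P(C;p).\tag{3.2}$$

**Lemma 3.1.** *Let $C$ be nonempty and closed, and let $\zeta\in\partial^P d_C(x)$. Then $p:=x-d_C(x)\zeta$ lies in $C$, and $\zeta\in N^P(C;p)\cap\mathbb B$.*

*Proof.* By (2.1), $\|\zeta\|\le1$ and we may assume $d:=d_C(x)>0$. Take $y_n\in C$ with $\|y_n-x\|\to d$. For small $t>0$ and all $n$, the subgradient inequality at $x+t(y_n-x)$ gives

$$t\langle\zeta,y_n-x\rangle\le(1-t)\|y_n-x\|-d+\sigma t^2\|y_n-x\|^2.$$

Let $n\to\infty$, divide by $t$, and let $t\downarrow0$. We get $\limsup_n\langle\zeta,y_n-x\rangle\le-d$, and therefore

$$\limsup_n\|y_n-p\|^2\le d^2-2d^2+d^2=0.$$

Thus $p\in\operatorname{Proj}_C(x)$, and (3.2) applies. $\square$

**Corollary 3.1.** *Theorem 3.1(i) remains true for arbitrary points $x_k\in H$ converging to $\bar x\in S$.*

*Proof.* We have $d_{S_k}(x_k)\le\|x_k-\bar x\|+d_{S_k}(\bar x)\to0$. By Lemma 3.1, the points $p_k:=x_k-d_{S_k}(x_k)\xi_k$ lie in $S_k$, tend to $\bar x$, and satisfy $\xi_k\in N^P(S_k;p_k)\cap\mathbb B$. Hence (3.1) holds. $\square$

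## 4. Application to economies

Consider a sequence of economies in $\mathbb R^\ell$ with $m$ consumers and $n$ producers, each with an allocation $((x_{i,k}),(y_{j,k}))$. Let $Y_{j,k}\ni y_{j,k}$ be the production sets, and let $Q_{i,k}\ni x_{i,k}$ be the closures of the preferred sets. In [3, Section 5], a second welfare theorem supplies prices $p_k$ with

$$\|p_k\|\ge\frac1{m+n},\qquad p_k\in\bigcap_j\partial^P d_{Y_{j,k}}(y_{j,k}),\qquad -p_k\in\bigcap_i\partial^P d_{Q_{i,k}}(x_{i,k}).\tag{4.1}$$

**Corollary 4.1.** *Assume (4.1), with all $Y_{j,k}$ and $Q_{i,k}$ closed and uniformly $r$-prox-regular. Let $Y_j$ and $Q_i$ be PK-lower limits of these sets, and suppose that $y_{j,k}\to y_j\in Y_j$ and $x_{i,k}\to x_i\in Q_i$. Then there is $p\ne0$ such that*

$$p\in\bigcap_j\partial^P d_{Y_j}(y_j),\qquad -p\in\bigcap_i\partial^P d_{Q_i}(x_i).$$

*Proof.* By (2.1) and (4.1), a subsequence of $(p_k)$ converges to some $p\ne0$. Apply Theorem 3.1(i) to each of the $m+n$ sequences of sets. $\square$

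The inclusion $Q_i\subset\liminf_kQ_{i,k}$ assumed here is the one used in the proof of [3, Theorem 5.2]. Condition $(A_1)$ of that theorem is printed with the opposite inclusion.

## 5. Application to existence of equilibrium

A point $x\in S$ is a *generalized equilibrium* of a set-valued map $F$ over $S$ if $F(x)\cap N^P(S;x)\ne\emptyset$. The map $F$ is *upper hemicontinuous* if $x\mapsto\sup_{\eta\in F(x)}\langle\eta,v\rangle$ is upper semicontinuous for every $v\in H$.

The next result is [3, Theorem 6.2] with Hausdorff convergence in place of Painlevé–Kuratowski convergence. This hypothesis is stronger, but the proof in [3] uses it implicitly, and Remark 5.1 shows that the statement fails under the weaker one.

Where [3] uses the equilibrium theorem of [2], we use the separation argument of Browder [6] and the following form of the Lefschetz theorem [10]: *if a compact set $C$ is a retract of an open subset of $H$ and has Euler characteristic $\chi(C)\ne0$, then every continuous self-map of $C$ homotopic to the identity has a fixed point.*

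**Theorem 5.1.** *Let $S_k$ be compact uniformly $r$-prox-regular sets with $\chi(S_k)\ne0$, converging in the Hausdorff distance to a compact set $S$. Let $F$ be upper hemicontinuous on $S\cup\bigcup_kS_k$, with nonempty closed convex values in $H$. Assume that, for all $k$,*

$$\inf_{\eta\in F(x)}\langle\eta,u-x\rangle\le\|u-x\|\quad\text{whenever }x\in\operatorname{Proj}_{S_k}(u).\tag{5.1}$$

*Then $F$ has a generalized equilibrium over $S$.*

*Proof.* Fix $k$ and put $C:=S_k$. If $x,x'\in\operatorname{Proj}_C(u)$ and $d_C(u)<r$, then (3.2) and (2.2) give

$$\|x'-x\|^2=2\langle u-x,x'-x\rangle\le\frac{d_C(u)}r\|x'-x\|^2,$$

so $x=x'$. Since $C$ is compact, $\operatorname{Proj}_C$ is therefore a continuous retraction of $\{d_C<r\}$ onto $C$.

For $x\in C$ let $G(x):=N^P(C;x)\cap\mathbb B$, a convex set containing $0$. By Theorem 3.1(ii) for the constant sequence $C$, the graph of $G$ is sequentially closed for the norm $\times$ weak topology. Hence $G$ has weakly compact values and, by weak sequential compactness of $\mathbb B$, is upper hemicontinuous.

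Suppose that $F(x)\cap G(x)=\emptyset$ for every $x\in C$. By strict separation, each set

$$V(x):=\Big\{v\in H:\ \max_{\zeta\in G(x)}\langle\zeta,v\rangle<\inf_{\eta\in F(x)}\langle\eta,v\rangle\Big\}$$

is nonempty. It is convex, is invariant under positive scaling, and omits $0$. Moreover $\{x:v\in V(x)\}$ is open in $C$ for each $v$. A finite partition of unity thus gives a continuous map $v:C\to H$ with $v(x)\in V(x)$, which we scale so that $\|v(x)\|<r$ on $C$.

The maps $x\mapsto\operatorname{Proj}_C(x+tv(x))$, $0\le t\le1$, form a homotopy starting at the identity. So $x=\operatorname{Proj}_C(x+v(x))$ for some $x\in C$. By (3.2), $v(x)/\|v(x)\|\in G(x)$, whence

$$\|v(x)\|<\inf_{\eta\in F(x)}\langle\eta,v(x)\rangle.$$

This contradicts (5.1).

For each $k$ there are therefore $x_k\in S_k$ and $\xi_k\in F(x_k)\cap N^P(S_k;x_k)\cap\mathbb B$. Since $d_S(x_k)\to0$ and $S$ is compact, along a subsequence $x_k\to\bar x\in S$ and $\xi_k\to\xi$ weakly. Theorem 3.1(ii) gives $\xi\in N^P(S;\bar x)$. Upper hemicontinuity gives $\langle\xi,v\rangle\le\sup_{\eta\in F(\bar x)}\langle\eta,v\rangle$ for all $v$. As $F(\bar x)$ is closed and convex, $\xi\in F(\bar x)$. $\square$

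**Remark 5.1.** Let $S$ be the unit circle in $\mathbb R^2$, and let $S_k:=S\cup\{(k+2,0)\}$ for $k\ge1$. These compact sets satisfy (2.2) with $r=1$, have $\chi(S_k)=1$, and converge to $S$ in the Painlevé–Kuratowski sense. The continuous unit field

$$F(s,t):=\frac{(-t,s)}{\sqrt{s^2+t^2}}$$

satisfies (5.1) by the Cauchy–Schwarz inequality. It is nonzero and tangent at every point of $S$, so it has no generalized equilibrium over $S$.
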